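# A Convexity Proof of Accelerated Convergence for MCMC on Discrete States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Zhou, Liu, Zuo and Li for accelerated Markov chain Monte Carlo on a finite state space. After a shift of the momentum, their dynamics is the sum of an energy-conserving Hamiltonian flow and a motion toward an explicit point of phase space. One tangent-plane inequality for the Hamiltonian then shows that their Lyapunov function is non-increasing, which gives the rate $\mathcal O(e^{-\sqrt\lambda t})$. No square is expanded or completed. We also shorten the proofs of their other two theorems, on positivity and on eigenvalues. All three are proved under the original hypotheses.

**Keywords:** Markov chain Monte Carlo; Nesterov acceleration; damped Hamiltonian flows; Lyapunov functions; Wasserstein metrics on graphs.

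**AMS MSC:** 65C05, 60J22, 65K10

## 1 Introduction

Markov chain Monte Carlo (MCMC) samples a distribution $\pi$ by running a chain whose law approaches $\pi$. For a reversible chain on a finite set, this law follows a gradient flow in a discrete Wasserstein metric (Maas, 2011; Mielke, 2013). Zhou et al. (2025) add momentum to this flow and obtain a damped Hamiltonian system, called accelerated MCMC (aMCMC). Their convergence theorem, which we regard as their main result, concerns a flat metric and a $\lambda$-strongly convex potential. It states that, with damping $2\sqrt\lambda$, an explicit Lyapunov function is non-increasing, so the potential converges at the rate $\mathcal O(e^{-\sqrt\lambda t})$.

In Euclidean space, this Lyapunov function is due to Wilson et al. (2021). The shortest proofs of its decay that we know are those of Siegel (2019, Theorem 1) and Mehra et al. (2026, Theorem 2.1); see also Luo and Chen (2022). Each differentiates the function and inserts strong convexity. What remains is a quadratic form mixing position and velocity, whose sign must then be established. This suggests a question:

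*Can the accelerated rate be read off from convexity, with no quadratic form left to analyze?*

In this paper, we show that it can. We attach two points $X$ and $Y$ of phase space to the solution, so that the Lyapunov function is $e^{\sqrt\lambda t}\mathcal H(X)$ and

$$\dot X=\nabla^\perp\mathcal H(X)+\sqrt\lambda\,(Y-X).$$

Here $\mathcal H$ is the Hamiltonian, normalized to vanish at $(\pi,0)$, and $\nabla^\perp\mathcal H$ is its Hamiltonian vector field. The first term conserves $\mathcal H$. The second is handled by the tangent-plane inequality from $X$ to $Y$, in which the gain from strong convexity is exactly $\mathcal H(Y)$.

The shifted momentum is not new. It is implicit in the Lyapunov function, and Mehra et al. (2026) describe that function explicitly as an energy with shifted velocity. Separating a Hamiltonian field from a dissipative one is also standard (McLachlan and Perlmutter, 2001; Maddison et al., 2018). Estimating motion toward a point by a tangent plane is familiar from Frank and Wolfe (1956). Our contribution is the choice of $Y$, which lets convexity on phase space do the whole estimate. We have not seen this argument elsewhere.

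Table 1 lists the three theorems of Zhou et al. (2025) and the changes to their proofs.

| Result, with its section in Zhou et al. | Original proof | Present proof |
|---|---|---|
| Positivity (4.2) | Inverse functions, iterated along paths | One edge leaving the support of a limit |
| **Convergence (4.3)** | Nine-term expansion, then regrouping | One tangent-plane inequality |
| Eigenvalues (4.4.1) | Block determinant, root formulas, two cases | One matrix product |

*Table 1: The three theorems and their proofs.*

Section 2 recalls the metric and the standard argument. Section 3 introduces the dynamics and an energy identity. Section 4 proves the three theorems, the main one being Theorem 2. Section 5 compares the proofs.

**Notations**

Vectors are rows, $u\cdot v=uv^\top$, and $\mathbb 1=[1,\dots,1]$. Let $\mathbb P(V)$ be the probability simplex on $V=\{1,\dots,n\}$, where $n\geqslant2$. Fix a strictly positive $\pi\in\mathbb P(V)$ and an irreducible transition rate matrix $Q$ that is reversible with respect to $\pi$. The weights $\omega_{ij}=\pi_iQ_{ij}$ are symmetric. The pairs $i\ne j$ with $\omega_{ij}>0$ are the edges of a connected graph $G=(V,E,\omega)$. We write $r_i=p_i/\pi_i$.

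## 2 Preliminaries

### 2.1 The Onsager Matrix and Strong Convexity

Let $\theta_{ij}(p)=\theta_{ji}(p)>0$ be mobilities that are $C^1$ for $p>0$. The Onsager matrix $\mathbb K(p)$ is the symmetric matrix determined by

$$\psi\,\mathbb K(p)\,\psi^\top=\frac12\sum_{i\ne j}\omega_{ij}\theta_{ij}(p)(\psi_i-\psi_j)^2 .$$

This form is nonnegative. Since $G$ is connected, it vanishes only on constant vectors. Hence the range of $\mathbb K(p)$ is $\mathbb 1^\perp$.

If $\mathbb K(p)=K$ is constant, it defines the flat metric $\|v\|_{K^\dagger}^2=vK^\dagger v^\top$, where $K^\dagger$ is the Moore–Penrose inverse. Because $KK^\dagger K=K$,

$$\|\psi K\|_{K^\dagger}^2=\psi K\psi^\top . \tag{1}$$

A potential $\mathcal U$ is *geodesically $\lambda$-strongly convex* for this metric if

$$\nabla\mathcal U(p)\cdot(\hat p-p)\leqslant \mathcal U(\hat p)-\mathcal U(p)-\frac\lambda2\|\hat p-p\|_{K^\dagger}^2 \tag{2}$$

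for all $p,\hat p$ of total mass one in its domain.

### 2.2 The Standard Argument in $\mathbb R^d$

We recall the earlier proof for comparison only. Let $U$ be $\lambda$-strongly convex with minimum $U(0)=0$. Put $a=\sqrt\lambda$, and let $\ddot x+2a\dot x+\nabla U(x)=0$. For $\mathcal E=U(x)+\frac12|\dot x+ax|^2$, Siegel (2019) computes

$$
\begin{aligned}
\dot{\mathcal E}&=\nabla U\cdot\dot x+(\dot x+ax)\cdot(-a\dot x-\nabla U)\\
&=-a\nabla U\cdot x-a^2\,x\cdot\dot x-a|\dot x|^2\\
&\leqslant-aU-\tfrac{a^3}{2}|x|^2-a^2\,x\cdot\dot x-a|\dot x|^2\\
&=-a\mathcal E-\tfrac a2|\dot x|^2 .
\end{aligned}
\tag{3}
$$

The four steps are differentiation, expansion with cancellation, strong convexity, and completion of a square.

## 3 Accelerated Dynamics on the Probability Simplex

For a $C^1$ potential $\mathcal U$, define

$$\mathcal H(p,\psi)=\frac12\psi\,\mathbb K(p)\,\psi^\top+\mathcal U(p),\qquad \nabla^\perp\mathcal H=(\partial_\psi\mathcal H,\,-\partial_p\mathcal H).$$

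The aMCMC dynamics with damping $\gamma(t)\geqslant0$ is

$$\dot p=\psi\,\mathbb K(p),\qquad \dot\psi=-\partial_p\mathcal H(p,\psi)-\gamma(t)\psi,\qquad p(0)\in\mathbb P(V). \tag{4}$$

Total mass is conserved, since $\dot p\in\mathbb 1^\perp$. Statements about a solution refer to its whole interval of existence in the domain of $\mathcal U$.

We use one fact about Hamiltonian fields, namely $\nabla\mathcal H\cdot\nabla^\perp\mathcal H=0$. By the chain rule, for any differentiable curve $X(t)$ in phase space,

$$\dot X=\nabla^\perp\mathcal H(X)+R\quad\Longrightarrow\quad\frac{\mathrm d}{\mathrm dt}\mathcal H(X)=\nabla\mathcal H(X)\cdot R. \tag{5}$$

Taking $X=(p,\psi)$ and $R=(0,-\gamma\psi)$ gives $\frac{\mathrm d}{\mathrm dt}\mathcal H=-\gamma\,\psi\mathbb K(p)\psi^\top\leqslant0$ along (4). In particular,

$$\mathcal U(p(t))\leqslant\mathcal H(p(t),\psi(t))\leqslant\mathcal H_0:=\mathcal H(p(0),\psi(0)). \tag{6}$$

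## 4 Properties of aMCMC

The three subsections are independent of one another.

### 4.1 Positivity

It is known that the discrete Fisher information keeps densities away from the boundary of the simplex (Chow et al., 2019; Li et al., 2020). The next proof adapts the barrier argument of Li et al. (2020) to the general potentials of Zhou et al. (2025). A single edge replaces the iteration over neighbors.

**Theorem 1.** *Let $\mathcal U(p)=\frac14\sum_{i,j}\omega_{ij}F_{r_i}(r_j)$, where the functions $F_c:(0,\infty)\to\mathbb R$, $c>0$, satisfy:*

1. *$F_c(r)\geqslant0$, with equality exactly when $r=c$;*
2. *$F_c(r)\to\infty$ as $r\to0+$;*
3. *$F_c$ is strictly decreasing on $(0,c]$;*
4. *$F_{c'}(r)>F_c(r)$ whenever $0<r\leqslant c<c'$.*

*If $(p,\psi)$ solves (4) with $p(0)>0$ and $\mathcal H_0<\infty$, then there is $\varepsilon>0$ such that $p_i(t)>\varepsilon$ for all $i$ and $t$.*

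**Proof.** Let $S=\{p\in\mathbb P(V):p>0,\ \mathcal U(p)\leqslant\mathcal H_0\}$. Suppose that the coordinates are not bounded away from zero on $S$. By compactness, some sequence $p^{(k)}\in S$ converges to a point $p^*\in\mathbb P(V)$ with a zero coordinate. Since $G$ is connected, some edge $ij$ has $r_i^*>0=r_j^*$.

Put $c=r_i^*/2$, so that $r_j^{(k)}\leqslant c<r_i^{(k)}$ for large $k$. By condition 1, the diagonal terms of $\mathcal U$ vanish and the others are nonnegative. Conditions 4 and 2 give

$$4\mathcal H_0\geqslant\omega_{ij}F_{r_i^{(k)}}\big(r_j^{(k)}\big)\geqslant\omega_{ij}F_c\big(r_j^{(k)}\big)\longrightarrow\infty,$$

a contradiction. Thus all coordinates exceed some $\varepsilon>0$ on $S$. By (6), $p(t)$ lies in $S$ as long as it is positive, so by continuity it never reaches the boundary. ∎

**Remark 1.** Condition 3 was not used. The same proof allows $F$ to depend on the edge, as the `con-Fisher` potential of Zhou et al. (2025) requires when the constants $\theta_{ij}$ differ.

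### 4.2 Damping Parameter and Convergence Analysis

For a constant Onsager matrix $K$, consider the Lyapunov function

$$\mathcal L(t)=e^{\sqrt\lambda t}\left(\frac12\big\|\sqrt\lambda\,(p(t)-\pi)+\psi(t)K\big\|_{K^\dagger}^2+\mathcal U(p(t))-\mathcal U(\pi)\right).$$

**Theorem 2 (Main theorem).** *Let $\mathbb K(p)=K$ be constant, and let $\mathcal U$ be geodesically $\lambda$-strongly convex with $\lambda>0$. Along every solution of (4) with $\gamma(t)=2\sqrt\lambda$, the function $\mathcal L$ is non-increasing. Consequently,*

$$\mathcal U(p(t))-\mathcal U(\pi)\leqslant\mathcal L(0)\,e^{-\sqrt\lambda t}.$$

**Proof.** Put $a=\sqrt\lambda$, and subtract a constant so that $\mathcal U(\pi)=0$. Since $p(0)-\pi$ is in the range of $K$, we can choose a primitive $\xi$ of $a\psi$ with $\xi(0)K=a(p(0)-\pi)$. Then $\dot p=\psi K$ gives $\xi K=a(p-\pi)$ at all times. Set

$$X=(p,\ \psi+\xi),\qquad Y=(\pi,\ \xi).$$

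By (1), $\mathcal L=e^{at}\mathcal H(X)$ and $\mathcal H(Y)=\frac\lambda2\|p-\pi\|_{K^\dagger}^2$. By (4),

$$\dot X=\big(\psi K,\ -\nabla\mathcal U(p)-a\psi\big)=\underbrace{\big((\psi+\xi)K,\ -\nabla\mathcal U(p)\big)}_{\nabla^\perp\mathcal H(X)}+a\underbrace{\big(\pi-p,\ -\psi\big)}_{Y-X}.$$

The Hamiltonian is the sum of $\mathcal U$, which satisfies (2), and a convex function of the momentum. So (5) and the tangent-plane inequality give

$$\frac{\mathrm d}{\mathrm dt}\mathcal H(X)=a\,\nabla\mathcal H(X)\cdot(Y-X)\leqslant a\Big(\mathcal H(Y)-\mathcal H(X)-\frac\lambda2\|p-\pi\|_{K^\dagger}^2\Big)=-a\,\mathcal H(X).$$

Hence $\mathcal L$ is non-increasing, and $\mathcal U(p(t))\leqslant\mathcal H(X(t))\leqslant e^{-at}\mathcal L(0)$. ∎

**Remark 2.** The initial momentum is arbitrary, and (2) is used only with $\hat p=\pi$.

**Remark 3.** The proof accounts for the choice of damping. For any constant damping $2a$, the same shift gives $\dot X=\nabla^\perp\mathcal H(X)+a(Y-X)$, with $\mathcal H(Y)=\frac{a^2}2\|p-\pi\|^2_{K^\dagger}$. The gain from strong convexity covers this energy precisely when $a^2\leqslant\lambda$. Thus $2\sqrt\lambda$ is the largest damping for which the argument applies.

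### 4.3 Eigenvalues of the `Chi-squared` Method

Take $\theta_{ij}=1$, $\mathcal U(p)=\frac12\sum_i(p_i-\pi_i)^2/\pi_i$ and a constant damping $\gamma(t)=d$. With $D=\operatorname{diag}(1/\pi)$, we have $DK=-Q$, and (4) becomes

$$\frac{\mathrm d}{\mathrm dt}[p,\psi]=[p,\psi]L+[0,\mathbb 1],\qquad L=\begin{bmatrix}0&-D\\K&-dI_n\end{bmatrix}.$$

The matrix $Q$ is similar to $-D^{1/2}KD^{1/2}$, which is negative semi-definite and nonzero. It therefore has a largest negative eigenvalue $\alpha_*$.

**Theorem 3.** *If $|\alpha_*|<1$, then the interval $[\,2\sqrt{|\alpha_*|},\,1+|\alpha_*|\,)$ is nonempty. For every $d$ in it, the largest negative eigenvalue $\mu_*$ of $L$ exists and satisfies $\mu_*<\alpha_*$.*

**Proof.** Put $g=|\alpha_*|$. The interval is nonempty because $(1-\sqrt g)^2>0$. The eigenvalue $\mu_*$ exists because $[0,\mathbb 1]L=-d\,[0,\mathbb 1]$. Block multiplication gives

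$$L(L+dI_{2n})=\begin{bmatrix}-DK&0\\0&-KD\end{bmatrix}=\begin{bmatrix}Q&0\\0&Q^\top\end{bmatrix}.$$

So $h(\mu)=\mu(\mu+d)$ sends eigenvalues of $L$ to eigenvalues of $Q$.

Since $g<\sqrt g\leqslant d/2$, the function $h$ is strictly increasing on $[-g,0]$. Moreover, $h(0)=0$ and $h(-g)=-g(d-g)>-g$. Hence $h$ maps $[\alpha_*,0)$ into $(\alpha_*,0)$, where $Q$ has no eigenvalue. It follows that $L$ has no eigenvalue in $[\alpha_*,0)$. ∎

## 5 Discussions

The proof of Theorem 2 rests on two facts: a Hamiltonian field conserves its Hamiltonian, and a convex function lies above its tangent planes. The earlier argument (3) is already short, and we keep its Lyapunov function. What we remove is the algebra. The cancellation in (3) becomes conservation of energy, and the mixed term $x\cdot\dot x$ never appears. The square left over at the end of (3) is, up to the factor $a$, the gap in the tangent-plane inequality for the kinetic energy. Its sign is therefore known without computing it.

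We claim no improvement of the rate. Better exponents are available from other Lyapunov functions (Aujol et al., 2022). In Theorem 1, compactness gives the asserted $\varepsilon$ but no formula for it, whereas the original proof expresses it through iterated inverse functions. Finally, like the original theorem, Theorem 2 requires a constant Onsager matrix. It does not cover the logarithmic-mean mobility, for which the Hamiltonian is not separable.
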